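\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{M}}
\newcommand{\NC}{\textit{NC}}
\newcommand{\RNC}{\textit{RNC}}
\newcommand{\PP}{\textit{P}}

\begin{document}
\title{Fairly and Efficiently Allocating Restricted Additive Goods\\
in Parallel, with Linearly Many Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic parallel algorithm that finds an EF1 and Pareto optimal allocation of $m$ indivisible goods among $n$ agents with restricted additive valuations. It runs in $O(\log^{13} N)$ time on $O(N)$ processors, where $N=O(mn)$ counts the agents, the goods and the nonzero values, and it extends to arbitrary entitlements. The previous algorithm, due to Garg and Psomas, is randomized and uses $O(m^{5.5+t}n^{5.5})$ processors when the goods have $t$ distinct values. Our bounds do not depend on $t$. We also show that if the zeros in a restricted additive instance are replaced by $0.99$ times the value of the good, then finding an EF1 and fractionally Pareto optimal allocation becomes \PP-hard.
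\end{abstract}

\section{Introduction}

An allocation of indivisible goods is usually judged by two criteria: envy-freeness up to one good (EF1) and Pareto optimality (PO). For additive agents, both can always be met at once~\cite{CKM19}. Garg and Psomas~\cite{GP23} asked when such allocations can be found in polylogarithmic time with polynomially many processors. Their main result concerns \emph{restricted additive} agents: each good $g$ has an inherent value $v(g)$, and each agent values it at either $v(g)$ or $0$. For $n$ agents, $m$ goods and $t$ distinct inherent values, they give a randomized algorithm that finds an EF1 and PO allocation in $O(\log^2(mn))$ time using $O(m^{5.5+t}n^{5.5})$ processors.

The number of processors is polynomial only when $t$ is constant. For larger $t$ they round the values, at the price of making both guarantees approximate. They point out that their reduction to weighted matching cannot be expected to do better, and they ask whether randomness is needed. In this paper we remove both the dependence on $t$ and the randomness, and we bring the number of processors down to the size of the input.

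\subsection{Our contribution}

Let $N$ be the number of agents, plus the number of goods, plus the number of pairs in which an agent values a good. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that finds an EF1 and fractionally Pareto optimal (fPO) allocation for restricted additive agents in $O(\log^{13}N)$ time using $O(N)$ processors. The inherent values are arbitrary. The agents may also have arbitrary entitlements, in which case the allocation is weighted EF1. In particular, the problem is in \NC, and the total work is optimal up to polylogarithmic factors. Even for binary valuations, the algorithm of~\cite{GP23} solves a weighted perfect matching problem; ours needs only maximal matchings.

In Section~\ref{sec:thresholds} we develop our main tool, a load balancing problem on balls and bins. Each bin receives a threshold, it must be filled exactly up to that threshold, and a ball may only enter a neighboring bin whose threshold is lowest. Placing all the balls in this way can be done with a minimum weight matching. We show that placing an $\Omega(1/\log N)$ fraction of them takes only polylogarithmic time and linearly many processors, with all the constraints holding exactly.

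In Section~\ref{sec:main} we show that such partial solutions suffice. We first give agents one good each, their \emph{anchors}, so that no agent prefers a remaining good to what she holds. We then divide the remaining goods into $O(\log m)$ classes. In each class, the goods that an agent values are either within a factor of two of one another or negligible next to her anchor. We treat the former as having equal size and the latter as having size zero, solve the balancing problem, and let each agent return the goods that carry her too far past her threshold. At least a third of the placed goods are kept, and weighted EF1 is preserved exactly. We have not tried to optimize the exponent $13$. With randomization and polynomially many processors, the same scheme runs in $O(\min\{t,\log^2N\}\cdot\log^2N)$ time (Theorem~\ref{thm:fast}). For constant $t$ this matches the time of~\cite{GP23}, and the degree of the polynomial no longer depends on $t$.

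In Section~\ref{sec:hard} we complement these algorithms with a limit on extending them. Suppose that each agent values $g$ at either $v(g)$ or $\alpha\, v(g)$, so that $\alpha=0$ is the restricted additive case. For every fixed rational $\alpha\in(30/31,1)$, finding an EF1 and fPO allocation is \PP-hard, even with only three inherent values (Theorem~\ref{thm:hard}). This result is about fPO; we do not prove it for the weaker requirement of PO.

\subsection{Related work}

Apart from~\cite{GP23}, the closest work is that of Gowda, Hershkowitz, Huang and Kehne~\cite{GHHK26}. They find EF1 allocations for additive agents in \NC\ when the number of agents is constant and on certain sparse instances, and in randomized depth $\tilde O(m/n)$ in general. Their theorems do not address efficiency. Their randomized algorithm repeatedly solves matching problems, and our choice of anchors plays the role of one round of such a procedure. Chatterjee, Ghosh, Gurjar, Raj and Thierauf~\cite{CGG26} recently placed bipartite matching in \NC. Derandomizing the matching step of~\cite{GP23} leaves the factor $m^t$ untouched, since that factor is the size of the edge weights. We do not use~\cite{CGG26}.

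In the sequential setting, Camacho et al.~\cite{CFPT21} obtain EF1 and PO for restricted additive agents by giving each good in turn to the poorest agent who values it. Our fairness argument is a batched form of the argument for this rule. Weighted EF1 is due to Chakraborty et al.~\cite{CISZ21}, and the existence of EF1 and fPO allocations for additive agents is due to Barman et al.~\cite{BKV18}.

Our balancing problem is a relative of optimal semi-matching~\cite{HLLT06}, where both the reduction to matching with slots and divide and conquer on the load~\cite{FLN14} are known. Our splitting procedure adapts the parallel expander trimming of Chen, Meierhans, Probst Gutenberg and Saranurak~\cite{CMPS24}, which builds on~\cite{SW19}. From them we take the idea of relaxing a flow problem slightly in each of $O(\log N)$ stages, and cutting at a sparse level, so that the unrouted amount falls geometrically. We run each stage as an auction driven by maximal matchings, in the style of~\cite{ALT21}. Finally, the recent PPAD-hardness proof for chores~\cite{Chores26} encodes a circuit in the welfare weights that support an allocation and uses a group of reference agents. Our reduction for goods has both features.

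\section{Preliminaries}

There are agents $\agents=[n]$ and goods $\items=[m]$. Agent $i$ has value $v_{i,g}\ge0$ for good $g$, and $v_i(S)=\sum_{g\in S}v_{i,g}$. She also has an \emph{entitlement} $w_i>0$. The valuations are \emph{restricted additive} if there are inherent values $v(g)>0$ with $v_{i,g}\in\{0,v(g)\}$ for all $i$ and $g$. We write $v(S)=\sum_{g\in S}v(g)$, and say that $i$ \emph{values} $g$ if $v_{i,g}>0$.

An \emph{allocation} is a partition $X=(X_1,\dots,X_n)$ of $\items$. It is \emph{weighted EF1} (WEF1) if for all $i,j$ with $X_j\neq\emptyset$ there is a good $g\in X_j$ such that
\[
\frac{v_i(X_i)}{w_i}\ \ge\ \frac{v_i(X_j\setminus\{g\})}{w_j}.
\]
EF1 is the case of equal entitlements. An allocation is PO if no allocation makes some agent better off and no agent worse off. It is fPO if the same is true of fractional allocations, so fPO implies PO.

\paragraph{Parallel computation.}
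As in~\cite{GP23}, we work on a CREW PRAM. A restricted additive instance is given by the positive integers $v(g)$ and $w_i$, and the list $E$ of pairs $(i,g)$ such that $i$ values $g$. Its size is $N=n+m+|E|$. If the input integers have at most $b$ bits, we charge one step for adding, multiplying or comparing numbers of $O(b+\log N)$ bits, and for finding the leading bit of such a number. Each of these operations is in \NC, so our claim of membership in \NC\ also holds in the bit model.

\paragraph{Balls and bins.}
A \emph{bin graph} is a bipartite graph between a set $U$ of \emph{bins} and a set $W$ of \emph{balls}. Its \emph{size} is its number of vertices plus its number of edges. An \emph{assignment} places some of the balls, each in one neighboring bin. A bin may hold several balls.

\subsection{Useful parallel primitives}

Sorting, prefix sums and minima on $s$ numbers take $O(\log^2 s)$ time with $O(s)$ processors, and the transitive closure of a digraph on $s$ vertices takes $O(\log^2s)$ time with polynomially many~\cite{Jaja92}. We use two results on matchings.

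\textbf{Maximal matching.} A maximal matching in a graph of size $s$ can be found deterministically in $O(\log^3s)$ time with $O(s)$ processors on a CRCW PRAM~\cite{IS86}, and hence in $O(\log^4s)$ time on a CREW PRAM.

\textbf{Minimum weight perfect matching.} Given a graph of size $s$ that has a perfect matching, with nonnegative integer weights polynomial in $s$, a minimum weight perfect matching can be found with probability at least $1/2$ in $O(\log^2s)$ time with polynomially many processors~\cite{MVV87}. This is used only in Section~\ref{sec:fast}.

We need maximal matchings in which the bins have capacities.

\begin{lemma}\label{lem:maximal}
Given a bin graph of size $s$ and integer capacities $c_i\ge0$, one can find, in $O(\log^5s)$ time with $O(s)$ processors, an assignment in which each bin $i$ holds at most $c_i$ balls, and either holds exactly $c_i$ balls or has no unassigned neighbor.
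\end{lemma}

\begin{proof}
We may assume $c_i\le\deg(i)$. Repeat the following. Each bin with remaining capacity $r\ge1$ and $f\ge1$ unassigned neighbors divides its edges to these neighbors as evenly as possible into $q=\min\{r,f\}$ groups. Each group has at least $f/(2q)$ edges. Regard each group as a vertex, find a maximal matching between groups and balls, and assign the matched balls.

If at least $q/2$ groups of a bin are matched, then its $r$ or its $f$ is at least halved. Otherwise, by maximality, all balls of at least $q/2$ of its groups are matched, and $f$ drops by at least $f/4$. In both cases $rf$ is multiplied by at most $3/4$. After $O(\log s)$ repetitions, $rf=0$ for every bin.
\end{proof}

\section{Threshold assignments in parallel}\label{sec:thresholds}

Suppose that each bin $i$ comes with \emph{labels}
\[
s_i(1)\le s_i(2)\le\dots\le s_i(\deg(i)+1),
\]
and put $s_i(0)=-\infty$. One may think of $s_i(c)$ as the time at which bin $i$ would start serving its $c$-th ball.

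\begin{definition}
A \emph{threshold assignment} consists of an assignment, with $k_i$ balls in bin $i$, and a number $\theta_i$ for each bin, such that:
\begin{itemize}
\item[(T1)] $s_i(k_i)\le\theta_i\le s_i(k_i+1)$ for every bin $i$;
\item[(T2)] if a ball is placed in bin $j$ and is adjacent to bin $i$, then $\theta_j\le\theta_i$.
\end{itemize}
\end{definition}

Unassigned balls impose no condition. Our goal is a threshold assignment that places many balls. Throughout this section, $\lambda\ge2$ is an integer, every bin graph has size at most $2^\lambda$, and every ball has at least one neighbor. We set
\[
K=3\lambda,\qquad H=2K\lambda+1 .
\]

\subsection{Splitting the bins}

We first handle a single threshold. Each bin $i$ has an integer \emph{demand} $d_i\ge0$, and $\sum_id_i\le2^\lambda$. For $A\subseteq U$, let $W(A)$ be the set of balls all of whose neighbors lie in $A$. We look for a set $A$ whose demands can be met exactly from $W(A)$, while nearly all other balls fit into the other bins with a factor $K$ to spare.

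Algorithm~\ref{alg:split} keeps a shrinking set $A$ of bins, which hold balls of $W(A)$. It runs in stages $k=K,\dots,1$. In stage $k$, the bins of $A$ try to collect $kd_i$ balls each in an auction, where each ball $g\in W(A)$ has an integer price $\pi_g$. The following terms always refer to the current state.
\begin{itemize}
\item The \emph{deficit} of $i\in A$ is $kd_i$ minus the number of balls it holds.
\item The \emph{level} $\ell_i$ of $i\in A$ is the minimum of $H$ and the prices of its neighbors in $W(A)$.
\item A \emph{bidder} is a bin of $A$ with positive deficit and level less than $H$.
\item $B_\tau=\{i\in A:\ell_i\ge\tau\}$, and $C_\tau$ is the set of balls of $W(A)$ that have a neighbor in $B_\tau$ but are not held by a bin of $B_\tau$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Splitting the Bins}\label{alg:split}
\begin{algorithmic}[1]
\Require A bin graph and demands $d_i$
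\State $A\gets U$; all balls are unassigned
\For{$k=K,K-1,\dots,1$}
  \State $D\gets2^{k-1}$; each $i\in A$ that holds more than $kd_i$ balls releases the excess
  \State For $g\in W(A)$, set $\pi_g\gets1$ if $g$ is held and $\pi_g\gets0$ otherwise
  \While{the total deficit of the bidders exceeds $D/4$}
    \State Join each bidder $i$ to its neighbors in $W(A)$ of price $\ell_i$, held or not
    \State Apply Lemma~\ref{lem:maximal} to this graph, with the deficits as capacities
    \State Each ball so assigned is \emph{bought}: it moves to its buyer and its price rises by $1$
  \EndWhile
  \State Choose $\tau\in\{2,\dots,H\}$ minimizing $|C_\tau|$
  \State Unassign the balls of $C_\tau$; set $A\gets A\setminus B_\tau$ \Comment{Bins of $B_\tau$ keep their balls}
\EndFor
\State \textbf{return} $A$ and the assignment
\end{algorithmic}
\end{algorithm}

A bin is allowed to buy a ball that it already holds. A bidder buys no more balls than its deficit, so no bin holds more than $kd_i$ balls during the auction. We maintain the following invariant at the start of stage $k$, where $x_i$ is the number of balls held by $i$:
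\begin{equation}\label{eq:inv}
x_i\le(k+1)d_i\ \text{ for all }i\in A,
\qquad
\sum_{i\in A}\bigl((k+1)d_i-x_i\bigr)\le2^{k-1}.
\end{equation}

\begin{lemma}\label{lem:stage}
Suppose \eqref{eq:inv} holds at the start of stage $k$. Then the while loop runs $O(\lambda^3)$ times, the chosen $\tau$ satisfies $|C_\tau|\le|W|/(2K\lambda)$, and \eqref{eq:inv} holds with $k-1$ in place of $k$ at the end of the stage.
\end{lemma}

\begin{proof}
During the auction, prices and levels never decrease, and a ball is held if and only if its price is positive. Moreover,
\begin{equation}\label{eq:price}
\text{a ball held by bin $i$ has price at most }\ell_i+1 .
\end{equation}
Indeed, this is true initially and right after each purchase, and the price of a ball changes only when it is bought.

\emph{Bins of positive level have small total demand.} Let $y_i$ be the number of balls released by $i$, and let $\delta_i$ be its deficit just after the release. Then $0\le y_i\le d_i$ and $(k+1)d_i-x_i=(d_i-y_i)+\delta_i$. Let $F$ be the number of purchases at price $0$ so far. Each of them lowers the total deficit by one and the other purchases leave it unchanged, so $F\le\sum_{i\in A}\delta_i\le D$. If $i\in B_1$, then every ball that $i$ released has since been bought at price $0$. Hence $\sum_{i\in B_1}y_i\le F$, and by \eqref{eq:inv}, at all times,
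\begin{equation}\label{eq:volume}
\sum_{i\in B_1}d_i\ \le\ \sum_{i\in B_1}(d_i-y_i)+\sum_{i\in A}\delta_i\ \le\ D .
\end{equation}

\emph{The number of rounds.} Consider the potential $\Phi=\sum_{g\in W(A)}\pi_g+\sum_{i\in A}kd_i\ell_i$. By \eqref{eq:volume}, the second sum lies between $0$ and $KHD$. The total increase of the first sum is $F+\sum_g\max\{\pi_g-1,0\}$, which by \eqref{eq:price} is at most $D+\sum_ikd_i\ell_i\le D+KHD$. So $\Phi$ increases by at most $(2KH+1)D$ in the whole auction.

In one round, a bidder $i$ either buys as many balls as its deficit, or sees all its neighbors of price $\ell_i$ bought. In the second case its level rises, which adds at least $kd_i$ to $\Phi$, and $kd_i$ is at least its deficit. Thus each round increases $\Phi$ by more than $D/4$. There are at most $4(2KH+1)=O(\lambda^3)$ rounds.

\emph{The cut.} Let $2\le\tau\le H$. A ball of $C_\tau$ has price at least $\tau$, so it is held. Its holder is outside $B_\tau$, so by \eqref{eq:price} it has level exactly $\tau-1\ge1$. Therefore the $2K\lambda$ sets $C_2,\dots,C_H$ are disjoint, and all their balls are held by bins of $B_1$. By \eqref{eq:volume}, they contain at most $\min\{KD,|W|\}$ balls in total. The smallest has at most $|W|/(2K\lambda)$ balls, and also at most $D/(2\lambda)\le D/4$ balls.

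The bins of $A\setminus B_\tau$ have level less than $H$, so their total deficit is at most $D/4$ when the auction ends. After they lose the balls of $C_\tau$, it is at most $D/2=2^{k-2}$. The balls they still hold have no neighbor in $B_\tau$, and so lie in $W(A\setminus B_\tau)$. This restores the invariant.
\end{proof}

\begin{lemma}\label{lem:split}
Algorithm~\ref{alg:split} runs in $O(\lambda^9)$ time, with a number of processors linear in the size of the graph. It returns a set $A\subseteq U$ and an assignment such that:
\begin{itemize}
\item[(i)] each bin $i\in A$ holds exactly $d_i$ balls, all from $W(A)$;
\item[(ii)] each bin $i\notin A$ holds at most $Kd_i$ balls, and these bins together hold all but at most $|W|/(2\lambda)$ of the balls outside $W(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
The invariant holds initially, because $(3\lambda+1)2^\lambda\le2^{3\lambda-1}$ for $\lambda\ge2$. By Lemma~\ref{lem:stage}, it holds with $k=0$ at the end. So $x_i\le d_i$ for $i\in A$ and $\sum_{i\in A}(d_i-x_i)\le1/2$, which gives (i).

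A bin that leaves $A$ in stage $k$ keeps at most $kd_i$ balls. A ball that leaves $W(A)$ in that stage is either kept by such a bin or belongs to $C_\tau$. The $K$ chosen sets $C_\tau$ contain at most $|W|/(2\lambda)$ balls in total, which gives (ii). There are $K$ stages of $O(\lambda^3)$ rounds, and each round takes $O(\lambda^5)$ time by Lemma~\ref{lem:maximal}.
\end{proof}

\subsection{Finding all the thresholds}

We now run a binary search for the thresholds of all bins at once. Call the pairs $(i,c)$ with $1\le c\le\deg(i)+1$ \emph{slots}. There are $R\le2^\lambda$ of them. Sort the slots by label, breaking ties by $i$ and then by $c$, and let $\sigma_1\le\dots\le\sigma_R$ be the sorted labels. The slots of each bin appear in their natural order. For $0\le a\le R$, let $d_i(a)$ be the number of slots of bin $i$ among the first $a$.

\begin{lemma}\label{lem:threshold}
A threshold assignment that places at least $|W|/(12\lambda)$ balls can be found deterministically in $O(\lambda^{10})$ time, with a number of processors linear in the size of the graph.
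\end{lemma}

\begin{proof}
A \emph{subproblem} consists of integers $0\le a<b\le R$, sets $U'\subseteq U$ and $W'\subseteq W$ such that every ball of $W'$ has a neighbor in $U'$, and two separate assignments of balls of $W'$ to bins of $U'$:
\begin{itemize}
\item a \emph{cover}, in which each $i\in U'$ holds exactly $d_i(a)$ balls;
\item a \emph{packing}, in which each $i\in U'$ holds at most $Kd_i(b)$ balls.
\end{itemize}
The root has $(a,b)=(0,R)$, $U'=U$ and $W'=W$. Its cover is empty. Its packing places every ball in an arbitrary neighbor, which is allowed since $d_i(R)=\deg(i)+1$.

\emph{Recursion.} If $b-a\ge2$, let $c=\lfloor(a+b)/2\rfloor$ and apply Lemma~\ref{lem:split} to the graph induced by $U'\cup W'$, with demands $d_i(c)$. Let $U^+$ be the returned set, and let $W^+$ be the set of balls of $W'$ whose neighbors in $U'$ all lie in $U^+$. Put $U^-=U'\setminus U^+$ and $W^-=W'\setminus W^+$. We create two children.
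\begin{itemize}
\item The right child is $(c,b,U^+,W^+)$. Its cover is given by Lemma~\ref{lem:split}(i). Its packing is the parent's packing restricted to the balls of $W^+$; these balls can only have been placed in $U^+$.
\item The left child is $(a,c,U^-,W^-)$. Its packing is given by Lemma~\ref{lem:split}(ii). Its cover is the parent's cover restricted to the bins of $U^-$; the balls in these bins belong to $W^-$.
\end{itemize}
The recursion has at most $\lambda$ levels of splits. Its leaves have $b=a+1$, and they partition the bins and the balls. Each split increases the number of balls outside the packings by at most $|W'|/(2\lambda)$. Hence the packings of the leaves contain at least $|W|/2$ balls.

\emph{Output.} Consider a leaf $(a,a+1,U',W')$. Set $\theta_i=\sigma_{a+1}$ for all $i\in U'$. Let $C=\sum_{i\in U'}d_i(a)$ be the number of balls in its cover. Its packing has at most $K(C+1)$ balls. If $C=0$ and the packing is nonempty, then all packed balls are in the bin that owns the $(a+1)$-st slot, and we output one of these balls in that bin. In every other case we output the cover. Either way we output at least a $1/(2K)$ fraction of the size of the packing. In total, at least $|W|/(4K)=|W|/(12\lambda)$ balls are placed.

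\emph{Correctness.} Suppose bin $i$ of this leaf receives $k_i=d_i(a)$ balls. Then $k_i\le\deg(i)$, so slot $(i,k_i+1)$ exists, and it is not among the first $a$ slots. Slot $(i,k_i)$ is among the first $a$ if $k_i\ge1$. This gives (T1). The only other case is the exceptional bin above, which has $k_i=1$ and $s_i(1)=\sigma_{a+1}=\theta_i\le s_i(2)$.

For (T2), consider a ball and a neighboring bin that end up in different leaves. At the split that separates them, the ball goes left and the bin goes right, since a ball of $W^+$ has no neighbor in $U^-$. So the threshold of the bin is at least the threshold of the ball's leaf.

The subproblems on one level are vertex-disjoint and there are at most $R$ of them. They are solved simultaneously in $O(\lambda^9)$ time with linearly many processors.
\end{proof}

\section{WEF1 + fPO for restricted additive with arbitrary values}\label{sec:main}

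We turn to the allocation problem. Set aside the goods that nobody values; they are given to an arbitrary agent at the end and play no further role. All bin graphs below have size at most $2N$, so we use Lemma~\ref{lem:threshold} with $\lambda=\lceil\log_2(2N)\rceil$.

\subsection{Choosing anchors}

\begin{lemma}\label{lem:anchors}
With $O(\lambda^2)$ applications of Lemma~\ref{lem:threshold}, we can give some of the agents one good each, so that the following holds. An agent $i$ who receives a good $a_i$ values it, and $v(a_i)\ge v_{i,g}$ for every unallocated good $g$. An agent who receives nothing values no unallocated good.
\end{lemma}

\begin{proof}
Call an agent \emph{active} if she has no good and values some unallocated good. While there are active agents, form a bin graph in which the \emph{balls are the active agents} and the \emph{bins are the unallocated goods}, with an edge whenever the agent values the good. Use the labels $s_g(1)=-v(g)$ and $s_g(c)=0$ for $c\ge2$. Compute a threshold assignment, and give each good whose bin is nonempty to one of the agents in it.

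Suppose agent $i$ is placed in bin $g$ and values a good $g'$ that is still unallocated afterwards. Then $k_{g'}=0$, so (T1) and (T2) give
\[
s_g(k_g)\le\theta_g\le\theta_{g'}\le-v(g')<0 .
\]
Hence $k_g=1$, so $i$ receives $g$, and $v(g)\ge v(g')$. It follows that every good handed out has the required property, and that every placed agent becomes inactive. Each application thus removes a $1/(12\lambda)$ fraction of the active agents, and $O(\lambda^2)$ applications remove them all.
\end{proof}

We call $a_i$ the \emph{anchor} of $i$, and write $h_i=v(a_i)$. Agents without an anchor take no further part. From now on, an agent $i$ who values an unallocated good $g$ has an anchor, and
\begin{equation}\label{eq:anchor}
v(g)\le h_i .
\end{equation}

\subsection{Allocating the remaining goods}

Let $e(x)=\lfloor\log_2x\rfloor$ and $p=\lceil\log_2m\rceil+1$. For $0\le r<p$, \emph{class} $r$ consists of the goods with $e(v(g))\equiv r\pmod p$. Fix a class $r$. For an agent $i$, let $f_i$ be the unique integer with $f_i\equiv r\pmod p$ and $e(h_i)-p<f_i\le e(h_i)$, and let $u_i=2^{f_i}$. By \eqref{eq:anchor}, an unallocated good $g$ of class $r$ that $i$ values is of one of two kinds:
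\begin{itemize}
\item \emph{large for $i$}: $e(v(g))=f_i$, so that $u_i\le v(g)<2u_i$;
\item \emph{small for $i$}: $e(v(g))\le e(h_i)-p$, so that $v(g)<2^{e(h_i)-p+1}\le h_i/m$.
\end{itemize}

We allocate the class in \emph{steps}. Let $L_i=v(X_i)$ be the value of the bundle of $i$ at the start of a step. In the bin graph of the step, the balls are the unallocated goods of the class. Each agent $i$ with an anchor has two bins. Bin $i^{\mathrm{sm}}$ is adjacent to the goods that are small for her, and bin $i^{\mathrm{lg}}$ to those that are large for her. The labels are
\begin{equation}\label{eq:labels}
s_{i^{\mathrm{sm}}}(c)=\frac{L_i}{w_i},
\qquad
s_{i^{\mathrm{lg}}}(c)=\frac{L_i+(c-1)u_i}{w_i}.
\end{equation}
These labels underestimate the true values, so an agent may have to reject some of the goods placed in her bins. Algorithm~\ref{alg:main} gives the rule. We regard each bundle as a list, in the order in which goods are appended.

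\begin{algorithm}[ht]
\caption{Parallel Allocation for Restricted Additive Agents}\label{alg:main}
\begin{algorithmic}[1]
\Require Restricted additive valuations and entitlements $w_i$
\Ensure A WEF1 and fPO allocation $X$
\State Choose anchors by Lemma~\ref{lem:anchors}; $X_i\gets\{a_i\}$ if $i$ has one, and $X_i\gets\emptyset$ otherwise
\For{$r=0,\dots,p-1$}
  \While{class $r$ has an unallocated good} \Comment{One step}
    \State Find a threshold assignment for the labels \eqref{eq:labels} by Lemma~\ref{lem:threshold}
    \ForAll{agents $i$ with an anchor, in parallel}
      \State Append all goods placed in $i^{\mathrm{sm}}$ to $X_i$
      \State List the goods placed in $i^{\mathrm{lg}}$ in any order
      \State Append the longest prefix $P$ with $P=\emptyset$ or $v(X_i\cup P)-h_i\le w_i\theta_{i^{\mathrm{lg}}}$
    \EndFor
  \EndWhile
\EndFor
\State \textbf{return} $X$, with the goods that nobody values added to any bundle
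\end{algorithmic}
\end{algorithm}

Every good that someone values goes to an agent who values it, which gives efficiency.

\begin{lemma}\label{lem:fpo}
The allocation returned by Algorithm~\ref{alg:main} is fPO.
\end{lemma}

\begin{proof}
Each good is held by an agent with the highest value for it. So $X$ maximizes the sum of the agents' values among all fractional allocations, and none of them can Pareto dominate it.
\end{proof}

The next lemma says that, despite the underestimates, the thresholds bound the true values of the bundles from both sides.

\begin{lemma}\label{lem:sandwich}
Consider a step, an agent $i$, and one of her two bins $\beta$.
\begin{itemize}
\item[(i)] Right after a good from $\beta$ is appended to $X_i$, we have $v(X_i)-h_i\le w_i\theta_\beta$.
\item[(ii)] At the end of the step, $v(X_i)\ge w_i\theta_\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=i^{\mathrm{sm}}$. By (T1), $w_i\theta_\beta\le L_i$, which gives (ii). If $\beta$ is nonempty, then (T1) gives $w_i\theta_\beta=L_i$. The small goods are appended first and have total value at most $m\cdot h_i/m=h_i$, which gives (i).

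Let $\beta=i^{\mathrm{lg}}$. Part (i) is the acceptance rule. For (ii), suppose first that all $k_\beta$ goods in $\beta$ are accepted. Then
\[
v(X_i)\ge L_i+k_\beta u_i=w_is_\beta(k_\beta+1)\ge w_i\theta_\beta .
\]
Otherwise, let $g$ be the first rejected good. Then $v(X_i)+v(g)-h_i>w_i\theta_\beta$, and (ii) follows from \eqref{eq:anchor}.
\end{proof}

\begin{lemma}\label{lem:wef1}
The allocation returned by Algorithm~\ref{alg:main} is WEF1. Moreover, the anchor of $j$, if she has one, can serve as the removed good in every comparison with $X_j$.
\end{lemma}

\begin{proof}
Fix agents $i$ and $j$. If $j$ has no anchor, then $v_i(X_j)=0$. If $i$ values no good of $X_j\setminus\{a_j\}$, there is again nothing to prove. Otherwise, let $g$ be the last good of $X_j\setminus\{a_j\}$ that $i$ values, and let $\Lambda$ be the value $v(X_j)$ right after $g$ was appended. Later goods are worthless to $i$, so $v_i(X_j\setminus\{a_j\})\le\Lambda-h_j$.

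In the step that allocated $g$, it was placed in a bin $\beta$ of $j$, and it was adjacent to a bin $\beta'$ of $i$. By Lemma~\ref{lem:sandwich}(i), then (T2), then Lemma~\ref{lem:sandwich}(ii),
\[
\frac{v_i(X_j\setminus\{a_j\})}{w_j}
\le\frac{\Lambda-h_j}{w_j}
\le\theta_\beta
\le\theta_{\beta'}
\le\frac{v_i(X_i)}{w_i}.
\]
The last inequality also uses that $i$ values every good she receives in the steps, as well as her anchor, and that her bundle only grows.
\end{proof}

It remains to check that rejections do not slow the algorithm down.

\begin{lemma}\label{lem:third}
In each step, every agent accepts at least a third of the goods placed in her two bins.
\end{lemma}

\begin{proof}
Suppose $z$ goods are placed in $i^{\mathrm{sm}}$ and $k$ goods in $i^{\mathrm{lg}}$. The claim is clear if $k=0$, so let $k\ge1$ and $c=\lfloor(k-1)/2\rfloor$. By (T1), $w_i\theta_{i^{\mathrm{lg}}}\ge L_i+(k-1)u_i$. Any $c$ large goods have total value at most $2cu_i\le(k-1)u_i$.

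If $z\ge1$, the small goods have total value at most $h_i$, so at least $c$ large goods are accepted along with them. If $z=0$, the first large good has value at most $h_i$ by \eqref{eq:anchor}, so at least $1+c$ large goods are accepted. Thus at least $\max\{z,1\}+c$ goods are accepted, out of $z+k\le z+2c+2\le3(\max\{z,1\}+c)$.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} runs in $O(\log^{13}N)$ time with $O(N)$ processors.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:threshold} and~\ref{lem:third}, a step allocates at least a $1/(36\lambda)$ fraction of the unallocated goods of its class. So each of the $p=O(\lambda)$ classes takes $O(\lambda^2)$ steps. Including the choice of anchors, Lemma~\ref{lem:threshold} is applied $O(\lambda^3)$ times, at a cost of $O(\lambda^{10})$ time and $O(N)$ processors each. The rest of a step consists of sorting and prefix sums on $O(N)$ numbers. Labels are compared by cross-multiplication.
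\end{proof}

Lemmas~\ref{lem:fpo}, \ref{lem:wef1} and~\ref{lem:time} together prove our main result.

\begin{theorem}\label{thm:main}
For any number of agents with restricted additive valuations, with arbitrary inherent values and arbitrary entitlements, Algorithm~\ref{alg:main} deterministically computes a WEF1 and fPO allocation in $O(\log^{13}N)$ time using $O(N)$ processors.
\end{theorem}

\begin{corollary}
Finding an EF1 and PO allocation for restricted additive agents, with values encoded in binary, is in \NC.
\end{corollary}

\subsection{A faster algorithm with more processors}\label{sec:fast}

With more processors, we can place all the balls at once.

\begin{lemma}\label{lem:exact}
Given a labeled bin graph of size $O(N)$ in which every ball has a neighbor, a threshold assignment that places every ball can be found with probability at least $1-N^{-3}$, in $O(\log^2N)$ time with polynomially many processors.
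\end{lemma}

\begin{proof}
Sort the $R$ slots as before. Join each ball to all slots of its neighboring bins, and let the weight of an edge be the position of its slot in the sorted order. Add $R-|W|$ dummy balls joined to every slot with weight $0$. A perfect matching exists, since each bin has more slots than neighbors. Run $O(\log N)$ copies of the algorithm of~\cite{MVV87} in parallel and keep the lightest perfect matching found. With the stated probability it has minimum weight. In that case, the real balls in bin $i$ occupy its first $k_i$ slots, for some $k_i\le\deg(i)$.

Draw an arc from $j$ to $i$ if a ball in bin $j$ is adjacent to bin $i$. Using transitive closure, let $\theta_j$ be the minimum of $s_i(k_i+1)$ over all bins $i$ reachable from $j$, including $j$ itself. Then (T2) and the upper bound in (T1) are immediate. Suppose $s_j(k_j)>s_i(k_i+1)$ for some $i$ reachable from $j$. Move one ball along each arc of a simple path from $j$ to $i$. This replaces slot $(j,k_j)$ by the earlier slot $(i,k_i+1)$ in the set of occupied slots, contradicting minimality. So the lower bound in (T1) holds too.
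\end{proof}

\begin{theorem}\label{thm:fast}
For restricted additive agents with $t$ distinct inherent values and arbitrary entitlements, a WEF1 and fPO allocation can be found with probability $1-O(1/N)$ in $O(\min\{t,\log^2N\}\cdot\log^2N)$ time. The number of processors is a polynomial in $N$ that does not depend on $t$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with Lemma~\ref{lem:exact} in place of Lemma~\ref{lem:threshold}. One application chooses the anchors, and by Lemma~\ref{lem:third} each class takes $O(\log N)$ steps. This makes $O(\log^2N)$ applications in total.

If $t<\log^2N$, we instead let each class consist of all goods of one inherent value $u$. We set $u_i=u$ and treat every good of the class that $i$ values as large for her. The proofs of Lemmas~\ref{lem:sandwich} and~\ref{lem:wef1} are unchanged. An agent with $k\ge1$ goods in her bin accepts them all, since $L_i+ku-h_i\le L_i+(k-1)u\le w_i\theta_{i^{\mathrm{lg}}}$. So $t+1$ applications suffice. In both cases, the probability bound follows from a union bound.
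\end{proof}

\section{EF1 + fPO is \PP-hard just outside restricted additive}\label{sec:hard}

In this section, entitlements are equal and $v_{i,g}\in\{\alpha\,v(g),\,v(g)\}$ for a fixed $\alpha<1$. We say that $i$ \emph{likes} $g$ if $v_{i,g}=v(g)$. An EF1 and fPO allocation always exists~\cite{BKV18}.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in(30/31,1)$. Finding an EF1 and fPO allocation is \PP-hard, even if $v_{i,g}\in\{\alpha\,v(g),v(g)\}$ and $v(g)\in\{1,2,10\}$ for all $i$ and $g$. In particular, the problem has no \NC\ algorithm unless $\PP=\NC$.
\end{theorem}

\begin{proof}
We reduce from evaluating a monotone circuit whose AND and OR gates have two incoming wires, and whose gates, including the input gates, have at most two outgoing wires. This problem is \PP-complete~\cite{GHR95}. We may assume that the output gate $o$ has no outgoing wire. Add a disjoint copy of the circuit with AND and OR exchanged and the inputs negated. Its output gate $\bar o$ has the opposite value to $o$.

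\emph{The instance.} There is one agent for each gate, and there are two \emph{link agents} for each wire. For a link agent $c$ on a wire from $x$ to $y$, there is a good $s_c$ of inherent value $2$ liked by $x$ and $c$, and a good $b_c$ of inherent value $10$ liked by $c$ and $y$. One more good $g^*$, of inherent value $2$, is liked by $o$ and $\bar o$. We call all these goods \emph{shared}. Each agent $i$ also likes $30-r_i$ \emph{private} goods of inherent value $1$, where $r_i$ is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
agent $i$ & link & true input & false input & AND & OR\\\hline
$r_i$ & $1$ & $9$ & $-2$ & $9$ & $29$
\end{tabular}
\end{center}
No other agent likes any of these goods. Let $V$ be their total inherent value; there are at most $V$ agents so far. Add \emph{reference agents}, who like nothing, until $n=2V+2$. Add goods of inherent value $1$, liked by nobody, until $v(\items)=30n+n/2$. The construction takes logarithmic space. We show that in every EF1 and fPO allocation $X$, the good $g^*$ goes to whichever of $o$ and $\bar o$ is true.

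\emph{Consequences of EF1.} For a nonempty set $S$, let $v^-(S)=v(S)-\max_{g\in S}v(g)$. This quantity does not decrease when goods are added to $S$. Let $\mu=\min_iv(X_i)$, an integer that is at most $30$. Applying EF1 to an agent attaining this minimum gives $v^-(X_j)\le\mu/\alpha<\mu+1$, and hence $v^-(X_j)\le\mu$, for every nonempty $X_j$. Summing over the bundles,
\[
30n+n/2\ \le\ n\mu+n+V\ <\ n\mu+3n/2 .
\]
So $\mu=30$, and every agent $i$ satisfies
\begin{equation}\label{eq:level}
v^-(X_i)\le30\le v(X_i).
\end{equation}

\emph{Consequences of fPO.} The utility vectors of fractional allocations form a convex set, none of whose points exceeds the utility vector of $X$ in every coordinate. By separation, there is a nonzero vector $\gamma\ge0$ such that $X$ maximizes $\sum_i\gamma_iv_i(X_i)$. Say that $i$ \emph{bids} $\gamma_i$ on the goods she likes and $\alpha\gamma_i$ on all others. Then every good goes to a highest bidder.

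By \eqref{eq:level}, every agent holds a good, so every $\gamma_i$ is positive. Scale $\gamma$ so that one fixed reference agent has weight $1$; she bids $\alpha$ on every good. Since both she and any given agent $i$ hold a good, $\alpha\le\gamma_i\le1$. In particular, all bids on goods that the bidder does not like are at most $\alpha$. For a gate or link agent $i$, let $S_i$ be the set of shared goods that she likes and holds. We obtain two facts.
\begin{itemize}
\item[(F1)] If $\gamma_i<1$, then $i$ holds only goods that she likes. By \eqref{eq:level}, $v(S_i)\ge r_i$.
\item[(F2)] If $\gamma_i>\alpha$, then every good that $i$ likes is held by someone who likes it. So $i$ holds all her private goods, and by \eqref{eq:level}, $v^-(S_i)\le r_i$ whenever $S_i\ne\emptyset$.
\end{itemize}

\emph{Wires.} Let $c$ be a link agent on a wire from $x$ to $y$.

If $\gamma_x>\gamma_y$, then $y$ does not hold $b_c$. Otherwise $\gamma_c\le\gamma_y<\gamma_x\le1$, so $c$ holds neither $s_c$ nor $b_c$, contradicting (F1).

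If $\gamma_x<\gamma_y$, then $y$ holds $b_c$. Otherwise, by (F2) for $y$, agent $c$ holds it, so $\gamma_c\ge\gamma_y>\gamma_x\ge\alpha$. Then $c$ outbids everyone on $s_c$ and holds both goods. This gives $v^-(S_c)=2>r_c$, contradicting (F2).

\emph{Gates.} We prove, in topological order, that $\gamma_y=1$ for each true gate $y$ and $\gamma_y=\alpha$ for each false gate $y$. Note that a gate likes at most four goods of inherent value $2$.

Suppose $y$ is true and $\gamma_y<1$. Then $y$ holds no good $b_c$ from a wire that comes from a true gate. If $y$ is an input or an AND gate, then $v(S_y)\le8<r_y$. If $y$ is an OR gate, then $v(S_y)\le20+8<r_y$. Both contradict (F1).

Suppose $y$ is false and $\gamma_y>\alpha$. If $y$ is an input, she holds $32$ private goods, contradicting \eqref{eq:level}. Otherwise she holds both goods $b_c$ of every wire that comes into $y$ from a false gate. If $y$ is an AND gate, then $v^-(S_y)\ge10>r_y$. If $y$ is an OR gate, then $v^-(S_y)\ge30>r_y$. Both contradict (F2).

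Finally, the true gate among $o$ and $\bar o$ bids $1$ on $g^*$, and every other agent bids at most $\alpha$. So the true gate holds $g^*$.
\end{proof}

\section{Conclusion}

For restricted additive agents, weighted EF1 and fractional Pareto optimality can be achieved together deterministically, in polylogarithmic time and with linearly many processors, whatever the inherent values and entitlements. Several questions remain. How far can the exponent $13$ be lowered while keeping the work nearly linear? Does Theorem~\ref{thm:hard} hold for every fixed $\alpha\in(0,1)$, or does Theorem~\ref{thm:main} extend to small positive $\alpha$? For the valuations of Theorem~\ref{thm:hard}, is there an \NC\ algorithm if we ask only for PO in place of fPO?

\end{document}
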